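\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,mathtools,booktabs,hyperref}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\x}{\vect{x}}
\newcommand{\y}{\vect{y}}
\newcommand{\z}{\vect{z}}
\newcommand{\g}{\vect{g}}
\newcommand{\X}{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Anchoring Beyond Hilbert Space via Tikhonov Regularization at Dyadic Checkpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a monotone $L$-Lipschitz equation in a Hilbert space, anchored methods reach a last-iterate residual of $O(LR/N)$ after $N$ operator evaluations, where $R$ is the initial distance to a solution. Chen derived such methods by adding a vanishing Tikhonov term to the operator. We show that this rate does not require an inner product. Our regularizer pulls toward the initial point and toward logarithmically many earlier iterates. For Lipschitz accretive operators it gives $O(LR/N)$ in every normed space whose modulus of smoothness has power type, including $L^p$ and the Schatten classes for $1<p<\infty$. One forward step per iteration, with a constant step size, is enough. In an arbitrary normed space we obtain $O(LR\log\log N/N)$ with an absolute constant, whereas Halpern iteration with inexact resolvents gives $O(LR\log N/N)$. Both rates extend to inclusions. The proof tracks the distances between iterates at all dyadic time lags at once.
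\end{abstract}

\section{Introduction}

An operator $F$ on a normed space is \emph{accretive} if $I+\lambda F$ does not shrink distances for any $\lambda>0$. In a Hilbert space this is the same as monotonicity. In other norms it covers $F=I-T$ for nonexpansive or pseudocontractive $T$, and the equilibrium equations of dynamical systems with nonexpansive flow. We seek a zero of an $L$-Lipschitz accretive operator using only evaluations of $F$, and we measure the last iterate by $\norm{F(\x_k)}$.

Chen \cite{chen} builds anchored methods by running a classical method on the operator $\eta_kF(\x)+\delta_k(\x-\x_0)$, where $\delta_k\downarrow0$. The main theorems of \cite{chen} give the rate $O(LR/\sqrt k)$ for the forward step, and $O(LR/k)$ for extragradient (EG) and Popov's method. All three are Hilbert space results, although the Halpern bound that serves as their model holds in every normed space.

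There is an obstacle to extending them. Each proof shows that one step decreases a regularized residual potential. For EG this fails in a four-dimensional normed space, whatever the step size (Proposition~\ref{prop:obstruction}). One can avoid the problem by computing a resolvent to high accuracy at every iteration, but that costs a factor $\log k$ in evaluations.

We change the regularizer instead. Let $a_i(k)$ be the largest multiple of $2^i$ that is smaller than $k$. At iteration $k$ we take forward steps on
\begin{equation}\label{eq:G}
G_k(\x)=\eta F(\x)+\delta_k(\x-\x_0)+(1-\delta_k)\sum_{i\ge0}\pi_i\bigl(\x-\x_{a_i(k)}\bigr),
\end{equation}
where the probability weights $\pi_i$ are of order $2^{-i}(i+1)^{-2}$. The \emph{checkpoints} $\x_{a_i(k)}$ have bounded mean age, so they slow the method by only a constant factor. In return, they damp errors on every time scale.

\paragraph{Contributions.}
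Theorem~\ref{thm:smooth} extends the $O(LR/k)$ guarantee of \cite{chen} to every normed space with a modulus of smoothness of power type, at a constant number of evaluations per iteration. It covers the one-call forward step, for which the single-anchor bound of \cite{chen} is $O(LR/\sqrt k)$ even in a Hilbert space. The order is optimal among span methods in every $\ell_p$ norm (Proposition~\ref{prop:lower}). Theorem~\ref{thm:general} assumes nothing about the norm and gives
\[
\norm{F(\x_k)}\le\frac{82LR}{k+3}
\]
with $O(\log\log k)$ evaluations at iteration $k$. The best earlier bound that we know for either class of spaces is $O(LR\log N/N)$ after $N$ evaluations. Theorem~\ref{thm:inclusion} treats inclusions, and Corollary~\ref{cor:restart} gives linear rates. Our constants are large, and we do not improve the constants known in Hilbert space.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes notation and reviews earlier work. Section~\ref{sec:tracking} proves a tracking bound for abstract inexact steps, and Section~\ref{sec:main} derives the main theorems from it. Section~\ref{sec:conclusion} lists open questions. The appendices contain a smoothness estimate and two examples.

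\section{Background and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

Let $\X\ne\{\vect0\}$ be a real normed space, not necessarily complete. A possibly set-valued operator $A$ on $\X$ is \emph{accretive} if
\[
\norm{\z-\z'}\le\norm{\z-\z'+\lambda(\g-\g')}
\qquad\text{whenever }\g\in A(\z),\ \g'\in A(\z'),\ \lambda>0.
\]
We always assume that the operator under study has a zero $\x^*$, and we put $R\coloneqq\norm{\x_0-\x^*}$. The algorithms do not use $R$.

The \emph{modulus of smoothness} of $\X$ is
\[
\rho(t)\coloneqq\sup\Bigl\{\tfrac12\bigl(\norm{\vect u+t\vect h}+\norm{\vect u-t\vect h}\bigr)-1:\ \norm{\vect u}=1,\ \norm{\vect h}\le1\Bigr\}.
\]
It is nonnegative and convex with $\rho(0)=0$, so $\omega(t)\coloneqq\rho(t)/t$ is nondecreasing on $(0,\infty)$. Write
\[
\omega_j\coloneqq4\,\omega(20\cdot2^{-j}),\qquad j\ge0.
\]
We define the \emph{smoothness index} $J_\X$ as the least integer $J\ge1$ such that
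\begin{equation}\label{eq:index}
\sum_{j\ge J}(j+1)(j+2)\,\omega_j\le\frac1{320},
\end{equation}
with $J_\X=\infty$ if there is none.

The modulus has \emph{power type} if $\rho(t)\le Kt^{1+\theta}$ for some $K\ge1$ and $\theta\in(0,1]$. In that case Lemma~\ref{lem:index} gives
\begin{equation}\label{eq:power}
J_\X\le\Bigl\lceil\frac2\theta\Bigl(22+\log_2\frac K{\theta^3}\Bigr)\Bigr\rceil.
\end{equation}
For $L^p$ spaces, Schatten $p$-classes and their subspaces, one has $\rho(t)\le t^p/p$ when $1<p\le2$, and $\rho(t)\le(p-1)t^2/2$ when $2\le p<\infty$; see \cite{bcl}. Hilbert spaces are the case $p=2$.

\subsection{Base Methods}

Each base step takes a center $\y$, a step size $\eta>0$ and a depth $m\ge1$, and returns a point $\x$.

\paragraph{Forward step of depth $m$.}
For an equation $F(\x)=\vect0$, set
\begin{equation}\label{eq:forward}
\z^0=\y,\qquad \z^{r+1}=\y-\eta F(\z^r)\quad(0\le r<m),\qquad \x=\z^m.
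\end{equation}
This uses $m$ evaluations. Depth one is the ordinary forward step, and depth two is EG \cite{korpelevich}.

\paragraph{Splitting step of depth $m$.}
For an inclusion $\vect0\in F(\x)+B(\x)$, set $\z^0=\y$ and
\begin{equation}\label{eq:splitting}
\begin{aligned}
\z^{r+1}&=(I+\eta B)^{-1}\bigl(\y-\eta F(\z^r)\bigr)\quad(0\le r<m),\\
\x&=\z^m-\eta\bigl(F(\z^m)-F(\z^{m-1})\bigr).
\end{aligned}
\end{equation}
This uses $m$ resolvents of $B$ and $m+1$ evaluations of $F$. Depth one is Tseng's method \cite{tseng}.

\subsection{Related Work}

\paragraph{Anchoring in Hilbert space.}
Yoon and Ryu \cite{yoonryu} proved the $O(LR/k)$ rate for an anchored EG method, together with a matching lower bound. Later work improved the constant \cite{leekim}, used one evaluation per iteration \cite{trandinh,sohrabi}, and handled inclusions \cite{coz}. The rate $O(LR/\sqrt k)$ for the anchored forward step appears in \cite{chen,surina}, and for inclusions in \cite{caizheng}. All these analyses use the inner product. From \cite{chen} we take the operator-side formulation and the division of the estimate into progress and drift.

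\paragraph{Accretive operators.}
The Tikhonov-regularized forward step was studied by Bruck \cite{bruck}. For Lipschitz pseudocontractions in Banach spaces, Chidume and Zegeye \cite{chidume} proved that its residual vanishes, and K\"ornlein and Kohlenbach \cite{kornlein} gave explicit rates.

Halpern iteration \cite{halpern} has rate $O(1/k)$ in every normed space \cite{sabach}. Applied to a resolvent, it keeps this rate under errors of order $k^{-2}$ \cite{firmino}. Computing the resolvent by Picard iteration then gives $O(LR\log N/N)$, as in the Hilbert space scheme of Diakonikolas \cite{diakonikolas}. Lee's dual Halpern bound \cite{lee} tolerates errors of order $1/(k\log k)$ over a fixed horizon $k$. The standard inner solver still spends order $\log k$ evaluations to guarantee that accuracy.

For weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$, a short forward step is nonexpansive \cite[Lemma~19]{davydov}, so Halpern iteration applies directly. For a strongly accretive operator with condition number $\kappa$ in a general norm, Bullo et al.\ \cite[Theorem~11]{bullo} state a convergence factor $1-\Theta(\kappa^{-3/2})$ for EG, and ask whether the optimal factor is of order $1-1/\kappa$.

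\paragraph{Sources of the technique.}
Several anchors with geometrically spaced weights occur in recursive regularization \cite{allenzhu,chenluo}. Averaging with older iterates is used to damp rotation in Lookahead methods \cite{chavdarova}. Our inexact steps are modeled on the hybrid proximal extragradient method \cite{solodov}. Bounding distances between iterates by coupling their averaging weights is the approach of \cite{bravo,contreras} for nonexpansive maps. Our comparison function is a discrete relative of the concave distances used in coupling arguments \cite{eberle}. What we add is a choice of checkpoints for which the coupling stays within dyadic lags and absorbs errors that do not form a summable sequence.

\section{Operator-side regularization with checkpoints}\label{sec:tracking}

\subsection{The regularized operator}

Fix $w_0\ge w_1\ge\dots>0$ with $\sum_jw_j\le1$. Define
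\[
M_{-1}=1,\qquad M_j=2^{-j-2}w_j\quad(j\ge0),\qquad \pi_i=M_{i-1}-M_i\quad(i\ge0).
\]
The $\pi_i$ are positive and sum to one. For $j\ge0$ we have
\begin{equation}\label{eq:weights}
\sum_{i>j}\pi_i=M_j\le\frac14,\qquad
\sum_{i\ge0}\pi_i(2^i-1)=\sum_{n\ge0}2^nM_n\le\frac14.
\end{equation}
For $k\ge1$ let
\begin{equation}\label{eq:center}
\begin{gathered}
\delta_k=\frac4{k+3},\qquad a_i(k)=2^i\Bigl\lfloor\frac{k-1}{2^i}\Bigr\rfloor,\\
\bar\x_k=\sum_{i\ge0}\pi_i\x_{a_i(k)},\qquad
\y_k=\delta_k\x_0+(1-\delta_k)\bar\x_k.
\end{gathered}
\end{equation}
The \emph{checkpoint method} obtains $\x_k$ by one base step from the center $\y_k$. The operator \eqref{eq:G} equals $G_k(\x)=\eta F(\x)+\x-\y_k$, so \eqref{eq:forward} reads $\z^{r+1}=\z^r-G_k(\z^r)$.

Since $a_i(k)=0$ when $2^i\ge k$, the point $\bar\x_k$ is a convex combination of at most $1+\lceil\log_2k\rceil$ iterates. Only these need to be stored, because $a_i(k+1)\in\{a_i(k),k\}$.

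\subsection{The tracking bound}

The analysis uses only the following two properties of a base step.

\begin{definition}\label{def:step}
Fix an accretive operator $A$ and $\eta>0$. A pair $(\y,\x)$ is a \emph{$\sigma$-step} if, with $v=\norm{\y-\x}$,
\begin{enumerate}
\item[(S1)] there are $\vect p$ and $\vect f\in A(\vect p)$ with $\norm{\x-\vect p}+\norm{\vect p+\eta\vect f-\y}\le\sigma v$;
\item[(S2)] there are $\z$ and $\g\in A(\z)$ with $\x=\y-\eta\g$ and $\norm{\z-\x}\le v$.
\end{enumerate}
\end{definition}

Condition (S1) says that the step evaluates the resolvent with relative error $\sigma$. By (S2), the step length is $\eta$ times a residual at a nearby point. The pair $(\x^*,\x^*)$ is a $\sigma$-step for every $\sigma\ge0$.

\begin{proposition}[Tracking bound]\label{prop:tracking}
Let $A$ be accretive with $\vect0\in A(\x^*)$, and let $\frac1{45}\ge\sigma_1\ge\sigma_2\ge\dots\ge0$. Suppose that $(\y_k,\x_k)$ is a $\sigma_k$-step for every $k\ge1$, where $\y_k$ is given by \eqref{eq:center}. If
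\begin{equation}\label{eq:budget}
\sum_{j\ge0}\frac{\epsilon_j}{w_j}\le\frac1{160},
\qquad\text{where }\epsilon_j\coloneqq\min\{\sigma_{2^j},\omega_j\},
\end{equation}
then
\[
\norm{\y_k-\x_k}\le\frac{40R}{k+3},\qquad k\ge1.
\]
\end{proposition}

\paragraph{Proof outline.}
We bound $\norm{\x_k-\x_{k-2^j}}$ for all $j$ together. When the two centers are compared checkpoint by checkpoint, the lag $2^j$ stays the same, grows to a larger power of two, or disappears. After a mild change of time, the average lag is preserved exactly. A bound whose slope decreases with the lag therefore gains some slack at every scale. This slack pays for the relative error $\epsilon_j$ at lag $2^j$, and \eqref{eq:budget} keeps the total change in slope bounded. The anchor $\x_0$ supplies the decay $1/k$.

\subsubsection{Preparatory Lemmas}

The first lemma is the only place where the geometry of $\X$ enters. In a smooth space, it shows that errors have little effect on the distance between far-apart points.

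\begin{lemma}[Comparison of two steps]\label{lem:compare}
Let $(\y,\x)$ and $(\y',\x')$ be $\sigma$-steps. Let $s\ge\norm{\y-\x}+\norm{\y'-\x'}$ and $d=\norm{\x-\x'}$. Then
\begin{equation}\label{eq:compare1}
d\le\norm{\y-\y'}+\sigma s.
\end{equation}
If $s,d>0$, then also
\begin{equation}\label{eq:compare2}
d\le\norm{\y-\y'}+4s\,\omega(2s/d).
\end{equation}
\end{lemma}

\begin{proof}
Use primes for the objects attached to the second step. Accretivity gives
\[
\norm{\vect p-\vect p'}\le\norm{\y-\y'}+\norm{\vect p+\eta\vect f-\y}+\norm{\vect p'+\eta\vect f'-\y'}.
\]
Adding $\norm{\x-\vect p}+\norm{\x'-\vect p'}$ and using (S1) proves \eqref{eq:compare1}.

Next put $\vect u=\x-\x'$ and $\vect h=(\z-\x)-(\z'-\x')+\eta(\g-\g')$. By (S2), $\norm{\vect h}\le2s$. By accretivity,
\[
\norm{\z-\z'}\le\norm{\z-\z'+\eta(\g-\g')}=\norm{\vect u+\vect h}.
\]
Since $\y-\y'=\vect u+\eta(\g-\g')$, we have $3\vect u=(\y-\y')+(\z-\z')+(\vect u-\vect h)$. Therefore
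\[
3d\le\norm{\y-\y'}+\norm{\vect u+\vect h}+\norm{\vect u-\vect h}
\le\norm{\y-\y'}+2d\bigl(1+\rho(2s/d)\bigr),
\]
which rearranges to \eqref{eq:compare2}.
\end{proof}

\begin{lemma}[Dyadic lags stay dyadic]\label{lem:dyadic}
Let $l=k-2^j\ge1$ and $i\ge0$. Either $i>j$ and $a_i(k)=a_i(l)$, or
\begin{equation}\label{eq:dyadic}
a_i(k)-a_i(l)=2^{\max\{i,j\}}\quad\text{and}\quad k-a_i(k)\le2^{\min\{i,j\}}.
\end{equation}
\end{lemma}

\begin{proof}
We always have $k-2^i\le a_i(k)<k$. If $i\le j$, then $2^i$ divides $k-l$, and \eqref{eq:dyadic} follows. Now let $i>j$. If $a_i(k)<l$, then $a_i(l)=a_i(k)$. Otherwise $a_i(k)-2^i<l\le a_i(k)$, so $a_i(l)=a_i(k)-2^i$ and $k-a_i(k)\le2^j$.
\end{proof}

\begin{lemma}[Change of time]\label{lem:clock}
Define $\tau_0=0$ and $\tau_k=1+\sum_i\pi_i\tau_{a_i(k)}$ for $k\ge1$. Then $\frac34\le\tau_k-\tau_{k-1}\le1$ for all $k\ge1$.
\end{lemma}

\begin{proof}
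We have $\tau_k-\tau_{k-1}=1-\sum_i\pi_i(\tau_{k-1}-\tau_{a_i(k)})$. By induction, the $i$th difference in the sum lies in $[0,2^i-1]$. Now apply \eqref{eq:weights}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:tracking}}

The argument uses only $\norm{\x_0-\x^*}\le R$. We may therefore assume $R>0$, and recover the case $R=0$ by a limit. Put $v_k=\norm{\y_k-\x_k}$ and
\[
b_j=\frac{30\epsilon_j}{M_j},\qquad c_j=4+\frac43\sum_{i>j}2^{-i}b_i.
\]
By \eqref{eq:budget}, $\frac43\sum_{i\ge0}2^{-i}b_i=160\sum_{i\ge0}\epsilon_i/w_i\le1$. Also $c_j-c_i\ge\frac432^{-i}b_i$ for $i>j$. Hence
\begin{equation}\label{eq:slopes}
c_j\ge4,\qquad c_0+b_0\le5,\qquad
c_it+b_i\le c_jt\quad\text{if }i>j\text{ and }t\ge\tfrac34\cdot2^i.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:delta}
\delta_n-\delta_k=\tfrac14(k-n)\delta_n\delta_k.
\end{equation}

We prove the following three statements by induction on $k\ge1$:
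\begin{align}
\norm{\x_k-\x^*}&\le\tfrac32R,\tag{A}\label{A}\\
v_k&\le10R\delta_k,\tag{B}\label{B}\\
\norm{\x_k-\x_{k-2^j}}&\le R\delta_k\bigl(c_j(\tau_k-\tau_{k-2^j})+b_j\bigr)\quad\text{whenever }2^j\le k.\tag{C}\label{C}
\end{align}
Statement \eqref{B} is the proposition. Fix $k$ and assume all three at the indices $1,\dots,k-1$. In particular, the convex hull of $\x_0,\dots,\x_{k-1}$ lies within $\frac32R$ of $\x^*$ and has diameter at most $3R$.

\paragraph{Step 1: Progress and drift of the centers.}
Let $l=k-2^j\ge1$, and set
\[
t=\tau_k-\tau_l\ge\tfrac34\cdot2^j,\qquad Q=c_jt+(1-M_j)b_j\ge3\cdot2^j.
\]
We claim that
\begin{equation}\label{eq:centers}
\norm{\y_k-\y_l}\le R\delta_kQ.
\end{equation}
Put $t_i=\tau_{a_i(k)}-\tau_{a_i(l)}\ge0$. The definition of $\tau$ gives $\sum_i\pi_it_i=t$. We first show that, for every $i$,
\begin{equation}\label{eq:pair}
\norm{\x_{a_i(k)}-\x_{a_i(l)}}\le
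R\delta_k\Bigl(1+\frac{2^{\min\{i,j\}}\delta_l}4\Bigr)\bigl(c_jt_i+b_j\mathbf 1_{\{i\le j\}}\bigr).
\end{equation}
This is trivial if $a_i(k)=a_i(l)$. Otherwise \eqref{eq:dyadic} holds, so $l\le a_i(k)<k$, and \eqref{C} applies at index $a_i(k)$ with lag $2^{\max\{i,j\}}$. For $i\le j$ it gives the bound $R\delta_{a_i(k)}(c_jt_i+b_j)$. For $i>j$ it gives $R\delta_{a_i(k)}(c_it_i+b_i)$. In the latter case $t_i\ge\frac34\cdot2^i$, so the bound is at most $R\delta_{a_i(k)}c_jt_i$ by \eqref{eq:slopes}. Finally, \eqref{eq:delta}, \eqref{eq:dyadic} and $\delta_{a_i(k)}\le\delta_l$ give $\delta_{a_i(k)}\le\delta_k(1+2^{\min\{i,j\}}\delta_l/4)$. This proves \eqref{eq:pair}.

We have $t_i\le2^{\max\{i,j\}}$, and $\sum_i\pi_i2^i\le\frac54$ by \eqref{eq:weights}. Thus
\[
\sum_i\pi_i2^{\min\{i,j\}}t_i\le\tfrac54\cdot2^j\le\tfrac53t,
\qquad
\sum_{i\le j}\pi_i2^i\le\tfrac54\le\tfrac53(1-M_j).
\]
Averaging \eqref{eq:pair} with the weights $\pi_i$ now yields
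\[
\norm{\bar\x_k-\bar\x_l}\le R\delta_k\bigl(1+\tfrac5{12}\delta_l\bigr)Q.
\]
Split the difference of the centers as
\[
\y_k-\y_l=(1-\delta_l)(\bar\x_k-\bar\x_l)+(\delta_l-\delta_k)(\bar\x_k-\x_0).
\]
We have $0\le(1-\delta_l)(1+\frac5{12}\delta_l)\le1-\delta_l/2$. Using \eqref{eq:delta} and $\norm{\bar\x_k-\x_0}\le3R$, we obtain
\[
\norm{\y_k-\y_l}\le R\delta_k\Bigl[\Bigl(1-\frac{\delta_l}2\Bigr)Q+\frac34\,2^j\delta_l\Bigr]\le R\delta_kQ.
\]

\paragraph{Step 2: The step length.}
If $k=1$, then $\y_1=\x_0$. Comparison with $(\x^*,\x^*)$ in \eqref{eq:compare1} gives $\norm{\x_1-\x^*}\le R+v_1/45$. Hence $v_1\le2R+v_1/45$, which implies \eqref{B}.

Let $k\ge2$. By \eqref{C} with $j=0$ and \eqref{eq:slopes}, we have $\norm{\x_n-\x_{n-1}}\le5R\delta_n$ for $1\le n<k$. For $0\le a<k$, put $r=k-1-a$ and $D=\norm{\x_{k-1}-\x_a}$. Then $D\le20Rr/(a+4)$ and $D\le3R$. It follows that
\[
(k+3)D=(a+4)D+rD\le23Rr,
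\]
so $D\le6R\delta_kr$. Take $a=a_i(k)$, for which $r\le2^i-1$, and average using \eqref{eq:weights}. This gives $\norm{\x_{k-1}-\bar\x_k}\le\frac32R\delta_k$. Since $\norm{\bar\x_k-\y_k}\le3R\delta_k$, we get
\[
\norm{\x_{k-1}-\y_k}\le\tfrac92R\delta_k.
\]
Next, \eqref{eq:centers} with $j=0$ gives $\norm{\y_k-\y_{k-1}}\le5R\delta_k$. Moreover $v_{k-1}\le10R\delta_{k-1}\le\frac{25}2R\delta_k$. By \eqref{eq:compare1},
\[
v_k\le\norm{\x_k-\x_{k-1}}+\norm{\x_{k-1}-\y_k}
\le\tfrac{19}2R\delta_k+\tfrac1{45}\bigl(v_k+\tfrac{25}2R\delta_k\bigr).
\]
This says $44v_k\le440R\delta_k$, which is \eqref{B}.

\paragraph{Step 3: Boundedness.}
Comparing again with $(\x^*,\x^*)$ gives
\[
\norm{\x_k-\x^*}\le\norm{\y_k-\x^*}+\frac{v_k}{45}
\le\delta_kR+\tfrac32(1-\delta_k)R+\tfrac29\delta_kR\le\tfrac32R.
\]
This is \eqref{A}.

\paragraph{Step 4: Absorbing the error at each lag.}
Let $2^j\le k$, $l=k-2^j$ and $d=\norm{\x_k-\x_l}$. The right side of \eqref{C} is at least $3R\delta_k2^j$, so we may assume
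\begin{equation}\label{eq:far}
d>3R\delta_k2^j.
\end{equation}
Since $d\le3R$, this forces $k+3>4\cdot2^j$. Thus $k\ge4\cdot2^j-2\ge2^{j+1}$, and so $l\ge2^j$ and $\delta_l\le2\delta_k$. The steps at times $k$ and $l$ are then both $\sigma_{2^j}$-steps, and \eqref{B} gives
\[
v_k+v_l\le s\coloneqq30R\delta_k.
\]
By \eqref{eq:far}, $2s/d\le20\cdot2^{-j}$. The two bounds of Lemma~\ref{lem:compare} therefore give $d\le\norm{\y_k-\y_l}+s\epsilon_j$. Since $s\epsilon_j=R\delta_kM_jb_j$, inequality \eqref{eq:centers} yields
\[
d\le R\delta_k\bigl(c_j(\tau_k-\tau_l)+(1-M_j)b_j+M_jb_j\bigr).
\]
This is \eqref{C}, and the induction is complete. \qed

\section{Main Results for Accretive Equations}\label{sec:main}

From now on the checkpoint method uses the weights
\[
w_j=\frac1{(j+1)(j+2)},
\]
which sum to one. Condition \eqref{eq:budget} can be met in two ways: the smoothness of the norm can make $\omega_j$ small, or a slowly growing depth can make $\sigma_k$ small. The table lists the resulting bounds after $N$ evaluations. The implied constants are absolute.

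\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Space}&\textbf{Depth}&\textbf{Step size}&\textbf{Residual}\\
\midrule
$J=J_\X<\infty$&$1$&$1/(1280J^3L)$&$O(J^3LR/N)$\\
$J=J_\X<\infty$&$11+\lceil3\log_2J\rceil$&$1/(2L)$&$O(\log(2J)\,LR/N)$\\
Any normed space&$8+\lceil4\log_2\log_2(4k)\rceil$&$1/(2L)$&$O(LR\log\log N/N)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Accuracy of the Base Steps}

\begin{lemma}\label{lem:base}
Let $F:\X\to\X$ be $L$-Lipschitz, and let $h\coloneqq\eta L\le\frac12$.
\begin{enumerate}
\item[(i)] If $F$ is accretive, then \eqref{eq:forward} is a $2h^m$-step for $F$, and
\[
\eta\norm{F(\x)}\le(1+2h^m)\norm{\y-\x}.
\]
\item[(ii)] Suppose that $B$ and $F+B$ are accretive, that $I+\eta B$ is surjective, and that $h^m\le\frac14$. Then \eqref{eq:splitting} is an $8h^m$-step for $F+B$, and $(\y-\x)/\eta\in(F+B)(\z^m)$.
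\end{enumerate}
\end{lemma}

\begin{proof}
In (ii), accretivity of $B$ makes $(I+\eta B)^{-1}$ single-valued and nonexpansive. So in both cases the map $\z^r\mapsto\z^{r+1}$ is $h$-Lipschitz. Define $\z^{m+1}$ by one more application of this map, for the analysis only. Then $\Delta_r\coloneqq\norm{\z^{r+1}-\z^r}\le h^r\Delta_0$. For $m\ge2$,
\[
\Delta_0\le\norm{\z^1-\z^{m+1}}+\Delta_m+\norm{\z^m-\z^0}\le\tfrac32\norm{\z^m-\y}+\tfrac14\Delta_0.
\]
For $m=1$ we have $\Delta_0=\norm{\z^m-\y}$. In either case,
\begin{equation}\label{eq:picard}
\Delta_r\le2h^r\norm{\z^m-\y},\qquad0\le r\le m.
\end{equation}
Write $v=\norm{\y-\x}$.

(i) Here $\x=\z^m$, and $\norm{\x+\eta F(\x)-\y}=\Delta_m\le2h^mv$. This gives (S1) with $\vect p=\x$, as well as the bound on $\norm{F(\x)}$. For (S2) take $\z=\z^{m-1}$. Then $\norm{\z-\x}=\Delta_{m-1}$. This equals $v$ if $m=1$, and is at most $2hv\le v$ if $m\ge2$.

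(ii) The resolvent equation gives $\y-\z^m-\eta F(\z^{m-1})\in\eta B(\z^m)$. Hence $\g\coloneqq(\y-\x)/\eta$ belongs to $(F+B)(\z^m)$. By \eqref{eq:picard},
\[
\norm{\x-\z^m}\le h\Delta_{m-1}\le2h^m\bigl(v+\norm{\x-\z^m}\bigr).
\]
Thus $\norm{\x-\z^m}\le4h^mv\le v$, which is (S2) with $\z=\z^m$. With $(\vect p,\vect f)=(\z^m,\g)$, the left side of (S1) equals $2\norm{\x-\z^m}\le8h^mv$.
\end{proof}

\subsection{The Optimal Rate in Smooth Spaces}

\begin{theorem}[Residual bound at constant depth]\label{thm:smooth}
Let $F:\X\to\X$ be accretive and $L$-Lipschitz, with $L>0$ and a zero $\x^*$. Suppose that $J_\X\le J$ for an integer $J$. Choose $m\ge1$ and $0<\eta\le1/(2L)$ such that
\[
(\eta L)^m\le\frac1{1280J^3}.
\]
Then the checkpoint method \eqref{eq:center} with forward steps \eqref{eq:forward} of depth $m$ satisfies
\[
\norm{F(\x_k)}\le\frac{41R}{\eta(k+3)},\qquad k\ge1.
\]
One may take $m=1$ and $\eta=1/(1280J^3L)$. One may also take $\eta=1/(2L)$ and $m=11+\lceil3\log_2J\rceil$, in which case the bound is $82LR/(k+3)$.
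\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base}(i), every step is a $\sigma$-step with $\sigma=1/(640J^3)\le1/45$. We have $\sum_{j<J}(j+1)(j+2)=J(J+1)(J+2)/3\le2J^3$. Together with \eqref{eq:index}, this gives
\[
\sum_{j\ge0}\frac{\min\{\sigma,\omega_j\}}{w_j}\le2J^3\sigma+\frac1{320}=\frac1{160}.
\]
Proposition~\ref{prop:tracking} and Lemma~\ref{lem:base}(i) now yield
\[
\eta\norm{F(\x_k)}\le\frac{46}{45}\cdot\frac{40R}{k+3}\le\frac{41R}{k+3}.\qedhere
\]
\end{proof}

By \eqref{eq:power}, the theorem applies whenever $\rho$ has power type. The dependence on the space is weak. In $L^p$ or a Schatten $p$-class, the depth at $\eta=1/(2L)$ is $O(\log\log p)$ as $p\to\infty$, and $O(\log\frac1{p-1})$ as $p\downarrow1$.

\subsection{Arbitrary Normed Spaces}

\begin{theorem}[Residual bound in every norm]\label{thm:general}
Let $\X$ be any real normed space. Let $F:\X\to\X$ be accretive and $L$-Lipschitz, with $L>0$ and a zero $\x^*$. Run the checkpoint method \eqref{eq:center} with $\eta=1/(2L)$, using at iteration $k$ a forward step \eqref{eq:forward} of depth
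\[
m_k=8+\bigl\lceil4\log_2\log_2(4k)\bigr\rceil.
\]
Then, for every $k\ge1$,
\[
\norm{F(\x_k)}\le\frac{82LR}{k+3}\le\frac{82\,m_NLR}{N},
\]
where $N=m_1+\dots+m_k$ is the number of evaluations used.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base}(i), step $k$ is a $\sigma_k$-step with $\sigma_k=2^{1-m_k}$. This sequence is nonincreasing, $\sigma_1=2^{-11}$, and $\sigma_{2^j}\le2^{-7}(j+2)^{-4}$. Since $(j+1)(j+3)\le(j+2)^2$,
\[
\sum_{j\ge0}\frac{\sigma_{2^j}}{w_j}
\le2^{-7}\sum_{j\ge0}\frac{j+1}{(j+2)^3}
\le2^{-7}\sum_{j\ge0}\frac1{(j+2)(j+3)}=\frac1{256}.
\]
Thus \eqref{eq:budget} holds, and the first bound follows as in Theorem~\ref{thm:smooth}. The second follows from $N\le km_k\le km_N$.
\end{proof}

This method depends on the norm only through $L$. A single run therefore satisfies the bound in every norm for which $F$ is accretive and $L$-Lipschitz, with $R$ measured in that norm.

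\subsection{Inclusions and Linear Rates}

\begin{theorem}[Residual bound for inclusions]\label{thm:inclusion}
Let $F:\X\to\X$ be $L$-Lipschitz with $L>0$, and let $\eta=1/(2L)$. Suppose that $B$ and $F+B$ are accretive, that $I+\eta B$ is surjective, and that $\vect0\in(F+B)(\x^*)$. Let $m_k$ be as in Theorem~\ref{thm:general}. If $J_\X\le J<\infty$, one may instead take $m_k=11+\lceil3\log_2J\rceil$.

Run the checkpoint method with splitting steps \eqref{eq:splitting} of depth $m_k+2$, and let $\z_k$ be the last resolvent output of iteration $k$. Then $\g_k\coloneqq(\y_k-\x_k)/\eta$ satisfies
\[
\g_k\in F(\z_k)+B(\z_k),\qquad\norm{\g_k}\le\frac{80LR}{k+3},\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:base}(ii) gives the inclusion. It also shows that step $k$ is a $\sigma_k$-step for $F+B$ with $\sigma_k=8\cdot2^{-m_k-2}=2^{1-m_k}$. The two preceding proofs verify the hypotheses of Proposition~\ref{prop:tracking} for these tolerances. Dividing its bound by $\eta$ gives the claim.
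\end{proof}

The usual restart argument turns the sublinear bounds into linear ones.

\begin{corollary}[Linear convergence]\label{cor:restart}
Let $F$ be as in Theorem~\ref{thm:general}. Suppose that, for some $0<\mu\le L$,
\[
\mu\operatorname{dist}\bigl(\x,F^{-1}(\vect0)\bigr)\le\norm{F(\x)}\qquad\text{for all }\x,
\]
and put $\kappa=L/\mu$. For $0<\varepsilon\le\frac12$, a point with $\norm{F(\x)}\le\varepsilon\norm{F(\x_0)}$ can be computed with
\[
O\bigl(\kappa\,\min\{\log(2J_\X),\ \log\log(4\kappa)\}\,\log(1/\varepsilon)\bigr)
\]
evaluations of $F$.
\end{corollary}

\begin{proof}
Run $n=\lceil164\kappa\rceil$ iterations of Theorem~\ref{thm:smooth} or Theorem~\ref{thm:general} with $\eta=1/(2L)$. The bound holds for every zero $\x^*$, so $\norm{F(\x_n)}\le82\kappa\norm{F(\x_0)}/n\le\frac12\norm{F(\x_0)}$. Restart from $\x_n$, and perform $\lceil\log_2(1/\varepsilon)\rceil$ such runs.
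\end{proof}

The error bound holds when $F-\mu I$ is accretive, as one sees by taking $\lambda=1/\mu$ in the definition. We thus reach the dependence on $\kappa$ asked about in \cite{bullo} when $J_\X<\infty$, and reach it up to a factor $\log\log\kappa$ in every norm. This does not decide the question for unmodified EG.

\section{Conclusion}\label{sec:conclusion}

The $O(LR/k)$ rate of anchored methods can be obtained without an inner product and without a contracting base step. Tikhonov terms at dyadic checkpoints let the method tolerate a small constant relative error in spaces with smoothness of power type, and an inverse polylogarithmic relative error in all normed spaces.

We do not know whether the factor $\log\log N$ in Theorem~\ref{thm:general} is necessary. We also do not know whether the rate of Theorem~\ref{thm:smooth} can be reached while storing a bounded number of vectors.

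\appendix

\section{A Bound on the Smoothness Index}

\begin{lemma}\label{lem:index}
If $\rho(t)\le Kt^{1+\theta}$ for all $t>0$, where $K\ge1$ and $0<\theta\le1$, then \eqref{eq:power} holds.
\end{lemma}

\begin{proof}
Put $r=2^{-\theta/2}$. Then $\omega_j\le80Kr^{2j}$. By concavity in $\theta$, we have $1-r\ge(1-2^{-1/2})\theta\ge\theta/4$. Hence
\[
\sum_{j\ge J}(j+1)(j+2)\omega_j
\le80Kr^J\sum_{j\ge0}(j+1)(j+2)r^j
=\frac{160Kr^J}{(1-r)^3}\le\frac{10240Kr^J}{\theta^3}.
\]
When $J$ is the right side of \eqref{eq:power}, we have $Kr^J/\theta^3\le2^{-22}$. Finally, $10240\cdot2^{-22}<1/320$.
\end{proof}

\section{Two Examples}

\subsection{Optimality of the Order $1/N$}

A \emph{span method} is one whose queries and output lie in $\x_0$ plus the span of the operator values received so far. The methods of Theorems~\ref{thm:smooth} and~\ref{thm:general} are of this kind. The following shift construction is standard; compare \cite{parkryu,contreras}.

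\begin{proposition}\label{prop:lower}
Let $1\le p\le\infty$, $L>0$ and $N\ge1$. There is an accretive $L$-Lipschitz operator on $\ell_p^{N+1}$, with a unique zero $\x^*\ne\x_0=\vect0$, such that the output $\x$ of every span method with $N$ evaluations satisfies
\[
\norm{F(\x)}_p\ge\frac{LR}{2(N+1)}.
\]
\end{proposition}

\begin{proof}
Let $S\vect e_i=\vect e_{i+1}$ for $i\le N$, let $S\vect e_{N+1}=\vect0$, and set $F(\x)=\frac L2(\x-S\x-\vect e_1)$. Since $\norm S\le1$, this operator is accretive and $L$-Lipschitz. Its zero is the all-ones vector, so $R=(N+1)^{1/p}$.

By induction, the first $n$ values received are supported on the first $n$ coordinates. The last coordinate of the output is therefore zero, and the coordinates of $F(\x)$ sum to $-L/2$. H\"older's inequality gives $\norm{F(\x)}_p\ge\frac L2(N+1)^{1/p-1}$.
\end{proof}

\subsection{Failure of One-Step Contraction}

The next example is in the spirit of the contractivity barriers for numerical integrators \cite{spijker}.

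\begin{proposition}\label{prop:obstruction}
For every $n\ge1$ there is a linear accretive operator $F$ on a normed space of dimension $n+2$ such that $\norm{P(F)}>1$ for every nonconstant real polynomial $P$ of degree at most $n$ with $P(0)=1$.
\end{proposition}

\begin{proof}
Take the real polynomials of degree at most $n+1$ with the maximum norm on $[0,1]$, and let $(Ff)(s)=sf'(s)$. At a maximizer $s$ of $|f|$ we have $sf'(s)f(s)\ge0$. Hence $\norm{f+\lambda Ff}\ge\norm f$ for $\lambda>0$, and $F$ is accretive.

Suppose that $\norm{P(F)}\le1$. The functional $f\mapsto(P(F)f)(1)$ then has norm at most one and maps the constant $1$ to $1$. By the Hahn--Banach and Riesz theorems, it is integration against a probability measure $\nu$ on $[0,1]$. Thus $\int s^r\,d\nu=P(r)$ for $0\le r\le n+1$. Because $\deg P\le n$,
\[
\int(1-s)^{n+1}\,d\nu=\sum_{r=0}^{n+1}(-1)^r\binom{n+1}rP(r)=0.
\]
So $\nu$ is the point mass at $1$. Then $P(r)=1$ at $n+2$ points, and $P$ is constant, a contradiction.
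\end{proof}

For $n=2$, the regularized EG step of \cite{chen} multiplies the regularized residual by $I-H+H^2$, where $H=\eta F+\delta I$. For any fixed $\eta>0$, the proposition and continuity show that this matrix has norm greater than one for all small $\delta$. So the residual contraction used in \cite{chen} does not hold in general normed spaces. The example does not show that the method itself diverges.

\end{document}
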